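# Characterizing the Learnable Depth of Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes (DGPs) can collapse to constant functions as their depth grows, and for the squared exponential kernel the threshold for collapse is now known. Avoiding collapse does not tell us whether the model can be learned. In this paper, we determine the number of samples needed to learn a function drawn from a DGP with input dimension $d$, width $m$ and depth $n$. It is $n^{\max(d+1,\,m+2)}$ up to powers of $\log n$. The result holds whenever the top Lyapunov exponent is positive, for a class of analytic kernels that includes the squared exponential and rational quadratic kernels. The transition is all-or-nothing. Below it, no test can detect that the labels depend on the inputs. Above it, the risk of the DGP posterior mean tends to zero. In contrast, Gaussian process regression with any kernel chosen in advance needs a number of samples exponential in $n$.

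## 1 Introduction

A deep Gaussian process (DGP) (Damianou and Lawrence 2013) is a composition of independent Gaussian processes (GPs). Depth makes the model more expressive, and a basic design question is how many layers a given amount of data can support.

Existing work approaches this question through a pathology: samples from a very deep model can become flat (Duvenaud et al. 2014; Dunlop et al. 2018). Tong and Choi (2021) study the pathology with a recurrence for the mean squared distance between two outputs, and constrain hyperparameters to prevent it. Kozdoba and Mannor (2026) find the exact collapse threshold for the squared exponential kernel. They also show that, on the other side of the threshold, the outputs at a *fixed* number of inputs converge to a law that does not depend on those inputs. Thus a model that does not collapse still forgets its inputs eventually. These results do not determine the depth at which this happens for a sample of size $N$, or whether learning is possible before then.

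We answer both questions. Put $p=\max(d+1,m+2)$. Up to logarithmic factors, a function drawn from a chaotic DGP can be learned from $N$ noisy samples when
$$n\lesssim N^{1/p},$$
and beyond this depth its labels are indistinguishable from labels independent of the inputs (Theorem 3).

The exponent has a simple explanation. Errors grow exponentially with depth, so a layer must be known to about $n$ digits. An analytic function of $r$ variables then takes about $n^{r+1}$ bits to describe (Kolmogorov and Tikhomirov 1959). This gives $n^{d+1}$ bits for the first layer and $n\cdot n^{m+1}$ for the others. The main work is to show that no shorter description exists, even one that is only weakly correlated with the function. There are two obstacles. Changes in one layer might be cancelled by changes in another. Also, a hidden layer is evaluated only on the image of the previous layers, which can be a curve.

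Other statistical results for DGPs concern contraction rates for compositional regression functions of fixed depth (Finocchio and Schmidt-Hieber 2023; Castillo and Randrianarisoa 2024). In that setting, Giordano, Ray and Schmidt-Hieber (2022) show that GPs are polynomially suboptimal. For random neural networks, Jeon, Zhu and Van Roy (2022) give sample complexity upper bounds that are nearly linear in depth, while Das et al. (2019) and Agarwal, Awasthi and Kale (2020) prove lower bounds for statistical query algorithms. Our lower bound applies to all algorithms.

Our contributions are: (1) we prove that a chaotic DGP is nearly uncorrelated with every function in any fixed class described by fewer than about $n^p$ bits; (2) we deduce the sample complexity of prediction and of detection, with matching exponents; (3) we show that hidden representations do not concentrate near algebraic hypersurfaces of high degree; (4) we prove an exponential separation between the DGP posterior and all linear predictors.

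## 2 Background

**Notation.** We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, and $B=B_n$. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients. For functions on $[0,1]^d$, the norm $\|\cdot\|$, Var and Cov refer to a uniform input, with the layers held fixed. The variance of a vector function is summed over coordinates.

Constants $c,C>0$ depend only on $d$, $m$, the kernel and the noise level, and may change from line to line. The depth $n$ is always larger than such a constant. We set
$$b=\lceil(\log n)^2\rceil,\qquad t=b^{2m+2},\qquad \Lambda=tb,\qquad \rho=e^{-2n/b}.$$
We often use that $\log n=o(b)$ and that every fixed power of $b$ is $o(n)$.

### 2.1 Deep Gaussian processes

Let $f_1:\mathbb R^d\to\mathbb R^m$ and $f_2,\dots,f_n:\mathbb R^m\to\mathbb R^m$ be independent. Their coordinates are independent centered GPs with kernel $\kappa(|x-x'|)$. Write
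$$F_{i,j}=f_j\circ\dots\circ f_{i+1},\qquad F=F_{0,n},\qquad f_{>k}=(f_{k+1},\dots,f_n).$$

**Assumption.** For $r\in\{d,m\}$, the kernel has a spectral density $\hat\kappa_r$ on $\mathbb R^r$. This density is bounded below by a positive constant near the origin, and $\int e^{c|\omega|}\hat\kappa_r(\omega)\,d\omega<\infty$ for some $c>0$.

The squared exponential (SE) kernel satisfies the assumption. So does the rational quadratic (RQ) kernel, whose spectral density is a mixture of Gaussians with Gamma distributed variance.

Let $\beta^2=-\kappa''(0)$. The Jacobian of a layer at a fixed point has independent $\mathcal N(0,\beta^2)$ entries, so the top Lyapunov exponent is
$$\lambda=\log\beta+\mathbb E\log\chi_m .$$
For SE and RQ kernels with variance $\sigma^2$ and lengthscale $\ell$, we have $\beta=\sigma/\ell$.

**Theorem 1** (Kozdoba and Mannor 2026). *Take the SE kernel with $\sigma=1$ and $d=m$. If $\lambda<0$, then $|F(x)-F(x')|\to0$ almost surely as $n\to\infty$. If $\lambda>0$, then for fixed distinct $x_1,\dots,x_N$ the law of $(F(x_i))_{i\le N}$ converges in total variation to a limit that does not depend on the inputs.*

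We quote this theorem only for context. **From now on, the Assumption holds and $\lambda>0$.**

The layers extend holomorphically to a complex strip. For a small constant $r_0$, let $\Omega_j(R)$ be the event that $f_j$, $\nabla f_j$ and $\nabla^2f_j$ have norm at most $R/2$ at all complex points within distance $r_0$ of $B_R$. Appendix A.1 shows that
$$\mathbb P(\Omega_j(R)^c)\le e^{-cR^2}\qquad(R\ge b).\tag{1}$$
Call layer $j$ *regular* if $\Omega_j(n)$ holds, and let $\Omega$ be the event that all layers are regular. Then $\mathbb P(\Omega^c)\le e^{-n}$. A composition of $j\ge1$ regular layers maps $B$ into $B_{n/2}$ and is $n^j$-Lipschitz on $B$.

### 2.2 Measuring learning capacity

The inputs $X_1,\dots,X_N$ are independent and uniform on $[0,1]^d$. Given $F$ and the inputs, the labels $Y_i\sim\mathcal N(F(X_i),\tau^2I)$ are independent, with $\tau>0$ fixed. We study two quantities.

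The first is the Bayes risk
$$\mathrm{Risk}(n,N)=\inf_{\hat F}\mathbb E\|\hat F-F\|^2,$$
where $\hat F$ ranges over all estimators. The DGP posterior mean attains the infimum. The baseline is $v_n=\mathbb E\operatorname{Var}F$, since the average label, which ignores the inputs, has risk $v_n+O(1/N)$.

The second is $\mathrm{Dep}(n,N)\in[0,1]$, the total variation distance between the joint law of $(X_i)_{i\le N}$ and $(Y_i)_{i\le N}$ and the product of their two marginal laws. When it is small, no test can detect that the labels depend on the inputs.

## 3 Negative moments of the distance quantity

Positive moments of the distance between two outputs are used to prove collapse. To control separation we use a small negative moment, a standard device for stochastic flows (Baxendale and Stroock 1988).

**Lemma 1.** *There are $\alpha,\gamma\in(0,1)$ such that, for all $x\ne y$,*
$$\mathbb E|F_{i,i+j}(x)-F_{i,i+j}(y)|^{-\alpha}\le e^{-\gamma j}|x-y|^{-\alpha}+C.$$

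*Proof.* One layer sends a distance $u$ to a distance distributed as $s(u)\chi_m$, where $s(u)^2=2(\kappa(0)-\kappa(u))$. We have $s(u)\sim\beta u$ as $u\to0$. Since the kernel has a spectral density, $s$ is bounded below outside each neighborhood of $0$.

The function $\alpha\mapsto\mathbb E(\beta\chi_m)^{-\alpha}$ has value $1$ and derivative $-\lambda<0$ at zero. Choose $\alpha,\gamma$ so that its value at $\alpha$ is less than $e^{-\gamma}$. This gives the bound for $j=1$, and iteration gives the rest. ∎

The *energy* of a probability measure is $\mathcal E(\nu)=\iint|x-y|^{-\alpha}d\nu\,d\nu$. The energy of a curve $\zeta:[0,1]\to\mathbb R^r$ is that of the law of $\zeta(u)$ for uniform $u$. By Lemma 1, the expected energy after $j$ layers is at most $e^{-\gamma j}\mathcal E(\nu)+C$.

Call $\psi:\mathbb R^m\to[-1,1]$ an *observable* if it is 1-Lipschitz. We fix one until Section 5, and all bounds are uniform in this choice. Put $n_0=\lfloor n/2\rfloor$ and
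$$\bar\psi=\int\psi(F_{n_0,n}(z))\,\mathcal N(0,I)(dz),\qquad \Psi_k=\psi\circ F_{k,n}-\bar\psi\quad(0\le k\le n_0).$$
Then $|\Psi_k|\le2$, and $\Psi_k$ is determined by $f_{>k}$.

**Lemma 2.** *After decreasing $\gamma$, the following hold.*

*(a) For $k\le n_0$ and distinct $x_1,\dots,x_4$, with $V(x)=\sum_{i<j}|x_i-x_j|^{-\alpha}$,*
$$\Big|\mathbb E\prod_{i=1}^4\Psi_k(x_i)\Big|\le Ce^{-\gamma n}(1+V(x)).$$

*(b) There is a constant $\kappa_\infty$ such that each coordinate of $F$ satisfies*
$$|\mathbb EF^{(j)}(x)F^{(j)}(y)-\kappa_\infty|\le Ce^{-\gamma n}(1+|x-y|^{-\alpha}).$$

*Proof.* The images of four distinct points of $\mathbb R^m$ form a Markov chain. Lemma 1 gives a drift condition for $V$.

On a sublevel set of $V$, the points are uniformly separated. By (6) in Appendix A.3, the variance at each point given the other three is then bounded below. The inverse kernel matrix therefore has bounded trace, and the eigenvalues of the kernel matrix lie in a fixed compact subset of $(0,\infty)$. Hence the transition densities dominate a fixed multiple of one Gaussian density. Harris' theorem (Appendix A.2) gives geometric convergence to a stationary law $\pi_4$, with prefactor $C(1+V)$.

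For $k=n_0$, write $G=F_{n_0,n}$. The product in (a) is the average of $\prod_i(\psi(G(x_i))-\psi(G(z_i)))$ over independent standard Gaussian $z_i$. Expand it into 16 terms. Since $\sup_x\mathbb E|x-z_i|^{-\alpha}<\infty$, each term has expectation $\pm\pi_4(\psi^{\otimes4})+O(e^{-\gamma n}(1+V(x)))$. The signs sum to zero. For $k<n_0$, condition on the layers up to $n_0$ and use Lemma 1.

For (b), apply the same convergence to two points and use $\mathbb EF^{(j)}(x)F^{(j)}(y)=\mathbb E\kappa(|F_{0,n-1}(x)-F_{0,n-1}(y)|)$. ∎

## 4 Finding the information cost of depth

This section bounds the probability that $F$ is correlated with a prescribed function. We treat one layer, then a window of consecutive layers, and then the whole model.

For a map $\zeta$ defined on a probability space and a measurable function $g$ on that space, write
$$\operatorname{corr}_k(\zeta,g)=\Big|\int g\cdot(\Psi_k\circ\zeta)\Big|.$$
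The function $g$ is always deterministic, with values in $[-1,1]$. It is essential that **the good events below do not depend on $g$**.

### 4.1 One layer

A layer reveals all its degrees of freedom only if its inputs are in general position. Call a probability measure on $B\subset\mathbb R^r$ *diffuse* if, for every nonzero real polynomial $h$ of degree at most $2n$, the $e^{-\Lambda}$-neighborhood of $\{h=0\}$ has mass at most $e^{-b^2}$.

**Lemma 3.** *(a) A probability measure on $[0,1]^d$ with density at most $2$ is diffuse.*

*(b) Let $\nu$ be a fixed probability measure on $B\subset\mathbb R^m$ with $\mathcal E(\nu)\le e^{b^2}$. Its image under $t$ layers is diffuse with probability at least $1-e^{-b^2}$.*

The proof is in Appendix B. Part (b) applies even when $\nu$ lies on a straight line.

A *probe* is a measurable family of curves $\zeta_\xi:[0,1]\to B$, indexed by a probability space $(\Xi,\pi)$, such that

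1. the law of $z_\xi:=\zeta_\xi(0)$ is diffuse;
2. $|\zeta_\xi(u)-z_\xi|\le e^{-n/b}$ for all $\xi,u$;
3. $\int\mathcal E(\zeta_\xi)\,d\pi\le e^{3n/b}$.

We regard a probe as a map on $\Xi\times[0,1]$. Set $C_1=(2m+10)(d+m)$.

**Proposition 1.** *Let $1\le k\le n_0$, and let $\zeta$ be a fixed probe in the domain $\mathbb R^r$ of $f_k$. There is an event $\mathcal G$, determined by $f_{>k-1}$ and of probability at least $1-e^{-b^2}$, such that for every $g$,*
$$\mathbb P\big(\mathcal G,\ \operatorname{corr}_{k-1}(\zeta,g)\ge e^{-5b}\ \big|\ f_{>k}\big)\le\exp(-n^{r+1}/b^{C_1}).$$

The idea is to find about $n^r$ curves that $f_k$ translates with fresh randomness. Each curve has probability at most $e^{-cn}$ of landing where it correlates with $g$.

*Proof.* Write $f=f_k$ and set
$$\varepsilon=e^{-5b},\quad\theta=e^{-\gamma n/8},\quad q=b^2,\quad D=\lfloor n/(b^6\Lambda)\rfloor,\quad J=\lfloor D^r/r!\rfloor.$$

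*Step 1: free points.* Condition on all derivatives of $f$ of orders $0,\dots,q$ at points $z_1,\dots,z_{i-1}$, and on those of orders $1,\dots,q$ at $z$. Call $z$ *free* from $z_1,\dots,z_{i-1}$ if each coordinate of $f(z)$ still has variance at least $e^{-2n/b}$. This is a deterministic property of the points. We claim that for $i\le J$ and any $z_1,\dots,z_{i-1}$,
$$\pi\{\xi:z_\xi\text{ is not free from }z_1,\dots,z_{i-1}\}\le e^{-b^2}.\tag{2}$$

Since $\binom{D+r}{r}\ge J$, some polynomial $h$ of degree at most $D$ with $\|h\|_1=1$ vanishes at $z_1,\dots,z_{i-1}$. For $z\in B$ we have $n^{-2D}\le\|h(z+\cdot)\|_1\le n^{2D}$. Chebyshev's coefficient bounds, applied in each variable, give $\|P\|_1\le C^D\max_{B_1}|P|$ for polynomials of degree at most $D$. Hence the maximum of $|h|$ on the ball of radius $e^{-\Lambda}$ about $z$ is at least $(Cn^2e^\Lambda)^{-D}>e^{-2D\Lambda}$.

If $|h(z)|\le e^{-2D\Lambda}$, this ball therefore meets the zero set of the nonzero polynomial $h^2-e^{-4D\Lambda}$. By diffuseness, such $z$ have mass at most $e^{-b^2}$. For all other $z\in B$, Lemma 5 in Appendix A.3 applies to $h/h(z)$ with $A=3D\Lambda$. It gives variance at least $\exp(-Cb^4D\Lambda)\ge e^{-2n/b}$, which proves (2).

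*Step 2: the good event.* Partition $\mathbb R^m$ into grid cubes of side $e^{-n/b}$, and let $K(y)$ be the cube containing $y$. For a curve $w$, define
$$\Theta(y,w)=\iint\Big|\operatorname*{avg}_{v\in K(y)}\Psi_k(v+w(u))\,\Psi_k(v+w(u'))\Big|\,du\,du'.$$
Expanding the square shows that, for all $g_0:[0,1]\to[-1,1]$ simultaneously,
$$\operatorname*{avg}_{v\in K(y)}\Big(\int g_0(u)\Psi_k(v+w(u))\,du\Big)^2\le\Theta(y,w).\tag{3}$$
We control $\Theta$ by four-point correlations, as in the four-cycle criterion for quasi-random graphs (Chung, Graham and Wilson 1989).

Let $y_\xi=f(z_\xi)$ and $w_\xi=f\circ\zeta_\xi-y_\xi$. For independent uniform $v,v'$ in a cube and any vector $a$, the mean of $|v-v'+a|^{-\alpha}$ is at most $Ce^{n/b}$. Cauchy–Schwarz and Lemma 2(a) give
$$\mathbb E[\Theta(y_\xi,w_\xi)^2\mid f]\le Ce^{-\gamma n}\big(e^{n/b}+\mathcal E(w_\xi)\big).$$
By Lemma 1 and property 3 of a probe, $\mathbb E\int\Theta(y_\xi,w_\xi)^2d\pi\le\theta^4$. Let $\mathcal G$ be the event that layers $k,\dots,n$ are regular and
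$$\pi\{\xi:\Theta(y_\xi,w_\xi)>\theta\}\le\theta.$$
Two applications of Markov's inequality give $\mathbb P(\mathcal G^c)\le\theta+e^{-n}\le e^{-b^2}$.

*Step 3: correlation produces many hits.* Define $\hat w_\xi$ like $w_\xi$, with $f$ replaced by its Taylor polynomial of degree $q$ at $z_\xi$. On $\mathcal G$, Cauchy's estimate gives
$$|\hat w_\xi-w_\xi|\le n(e^{-n/b}/r_0)^{q+1}\le e^{-nb/2}.$$
Also $\Psi_k$ is $n^n$-Lipschitz on $B$. Thus replacing $w_\xi$ by $\hat w_\xi$ changes each value $\Psi_k(v+w_\xi(u))$, $v\in K(y_\xi)$, by at most $e^{-n}$.

Call $\xi$ a *hit* if
$$\Theta(y_\xi,\hat w_\xi)\le2\theta\quad\text{and}\quad\Big|\int g(\xi,u)\Psi_k(y_\xi+\hat w_\xi(u))\,du\Big|\ge\varepsilon/3.$$
Suppose that $\mathcal G$ holds and $\operatorname{corr}_{k-1}(\zeta,g)\ge\varepsilon$. The last integral, with $w_\xi$ in place of $\hat w_\xi$, is bounded by $2$. So its absolute value is at least $\varepsilon/2$ on a set of measure at least $\varepsilon/4$. It follows that hits have measure at least $\varepsilon/5$.

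Call a tuple $(\xi_1,\dots,\xi_J)$ free if each $z_{\xi_i}$ is free from its predecessors. By (2), the free tuples consisting of hits have $\pi^{\otimes J}$-measure at least $(\varepsilon/6)^J$.

*Step 4: hits are unlikely.* Fix a free tuple and an index $i$. Condition on $f_{>k}$ and on the derivatives in the definition of freeness for $z_{\xi_i}$. This determines $\hat w_{\xi_i}$ and whether the earlier entries are hits. The vector $y_{\xi_i}$ has independent Gaussian coordinates whose standard deviations are at least the side of a cube. Its density $\phi$ therefore satisfies $\sum_K\operatorname{vol}(K)\sup_K\phi\le2^m$.

By (3), the values of $y_{\xi_i}$ that produce a hit fill at most a fraction $18\theta/\varepsilon^2$ of each cube. So, given $f_{>k}$, all $J$ entries are hits with probability at most $(C\theta/\varepsilon^2)^J$. Fubini's theorem and Markov's inequality now bound the probability in the proposition by
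$$(C\theta/\varepsilon^3)^J\le e^{-\gamma nJ/9}.$$
Finally, $J\ge cn^r/b^{(2m+9)r}$. ∎

### 4.2 A window of layers

To add up the costs of different layers, we must prevent earlier layers from compensating for later ones. We do so by restricting to a very short input interval. On that interval, all the earlier layers together are close to a single polynomial of low degree. This use of Taylor approximation along an orbit is in the spirit of Yomdin (1987).

Set $S=b^{C_1+3}$ and $T=Sb+t+1$. Let $\mathcal P$ be the set of polynomial curves $P:[0,1]\to B\subset\mathbb R^m$ that have degree at most $\lceil3nb/S\rceil$, have coefficients in $e^{-2nb}\mathbb Z\cap[-n,n]$, and satisfy
$$|P(u)-P(u')|\ge e^{-2S}|u-u'|.$$
Counting coefficients gives
$$\log|\mathcal P|\le Cn^2/b^{C_1+1}.\tag{4}$$

Fix $x'\in[0,1]^{d-1}$ and $1\le a\le n_0$. Call a dyadic interval $I\subset[0,1)$ *tame at layer $a$* if $|I|\ge e^{-nb}$ and some $P\in\mathcal P$ satisfies
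$$\sup_{u\in[0,1]}|F_{0,a}(\inf I+u|I|,x')-P(u)|\le e^{-nb}.$$

**Lemma 4.** *Each fixed $x\in[0,1)$ lies in an interval that is tame at layer $a$ with probability at least $1-e^{-b^2}$.*

The proof is in Appendix C. The next result shows that a window of $T$ layers turns any curve in $\mathcal P$ into a probe for its last layer.

**Proposition 2.** *Let $1\le a\le n_0-T$ and $P\in\mathcal P$. There is an event $\mathcal G_a(P)$, determined by $f_{>a}$ and of probability at least $1-Ce^{-b^2}$, such that for every $g$,*
$$\mathbb P\big(\mathcal G_a(P),\ \operatorname{corr}_a(P,g)\ge e^{-4b}\ \big|\ f_{>a+T}\big)\le\exp(-n^{m+1}/b^{C_1}).$$

*Proof.* Put $k=a+T$. For $\xi$ uniform on $[0,1-\rho]$, let
$$\zeta_\xi(u)=F_{a,k-1}(P(\xi+\rho u)).$$
We check the three properties of a probe, outside an event of probability $Ce^{-b^2}$.

1. The law of $P(\xi)$ has energy at most $Ce^{2S}$. After $Sb$ layers its expected energy is at most $C$, by Lemma 1. Markov's inequality and Lemma 3(b), applied to the next $t$ layers, give diffuseness.
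2. If the layers are regular, $F_{a,k-1}\circ P$ has values in $B$ and is $n^{T+4}$-Lipschitz. We have $n^{T+4}\rho\le e^{-n/b}$.
3. Lemma 1 gives $\mathbb E\,\mathcal E(\zeta_\xi)\le Ce^{2S}/\rho$, and Markov's inequality applies.

Let $\mathcal G_a(P)$ be the event that $\zeta$ is a probe and that its event from Proposition 1 holds. The family $\zeta$ is independent of $f_{>k-1}$, so we can apply that proposition conditionally on $\zeta$.

The law of $\xi+\rho u$ is within $C\rho$ of uniform in total variation. Hence $\operatorname{corr}_a(P,g)\ge e^{-4b}$ implies $\operatorname{corr}_{k-1}(\zeta,\tilde g)\ge e^{-5b}$, where $\tilde g(\xi,u)=g(\xi+\rho u)$. The claim follows. ∎

### 4.3 All layers

**Theorem 2.** *Let $p=\max(d+1,m+2)$. There is a constant $C_2$ with the following property. For each observable $\psi$, there is an event $\mathcal G\subset\Omega$ of probability at least $1-e^{-b}$ such that, for every measurable $g:[0,1]^d\to[-1,1]$,*
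$$\mathbb P\big(\mathcal G,\ |\operatorname{Cov}(g,\psi\circ F)|\ge e^{-b}\big)\le\exp(-n^p/b^{C_2}).$$

*Proof.* The covariance equals $\int(g-\int g)\Psi_0$. After centering and halving $g$, it suffices to bound the probability that $\mathcal G$ holds and $|\int g\Psi_0|\ge e^{-2b}$.

*Case $p=d+1$.* Take $\xi$ uniform on $[0,1-\rho]\times[0,1]^{d-1}$ and $\zeta_\xi(u)=\xi+\rho ue_1$. This is a probe by Lemma 3(a), and the law of $\zeta_\xi(u)$ is within $C\rho$ of uniform. Apply Proposition 1 with $k=1$.

*Case $p=m+2$.* First fix $x'\in[0,1]^{d-1}$. Let $a$ range over the positive multiples of $T$ up to $n_0-T$. There are at least $n/(3T)$ of them.

For each $a$, take the maximal intervals $I$ that are tame at layer $a$. For each one, let $P_I$ be the first approximating curve in a fixed ordering of $\mathcal P$. These intervals are disjoint, and they and their curves are determined by $f_1,\dots,f_a$. Call $I$ *good* if $\mathcal G_a(P_I)$ holds. By Lemma 4, Proposition 2 and independence, the expected length not covered by good intervals is at most $Ce^{-b^2}$.

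Let $\mathcal G(x')$ be the event that $\Omega$ holds and that the uncovered length is at most $e^{-b^2/2}$ for every $a$. Then $\mathbb P(\mathcal G(x')^c)\le e^{-b^2/3}$.

Suppose that $\mathcal G(x')$ holds and
$$\Big|\int_0^1g(x,x')\Psi_0(x,x')\,dx\Big|\ge e^{-3b}.\tag{$*$}$$
For each $a$, the average of $g\Psi_0$ over some good interval $I$ then has absolute value at least $e^{-3b}/2$. Replacing $F_{0,a}$ by $P_I$ changes this average by at most $n^ne^{-nb}$. Therefore, for every $a$, the event
$$E_a=\bigcup_{I}\ \bigcup_{P\in\mathcal P}\big\{\mathcal G_a(P),\ \operatorname{corr}_a(P,g_I)\ge e^{-4b}\big\}$$
occurs. Here $g_I(u)=g(\inf I+u|I|,x')$, and $I$ ranges over *all* dyadic intervals of length at least $e^{-nb}$.

The union removes the dependence on earlier layers, so $E_a$ is determined by $f_{>a}$. Proposition 2 and (4) give
$$\mathbb P(E_a\mid f_{>a+T})\le2e^{nb}|\mathcal P|\exp(-n^{m+1}/b^{C_1})\le\exp\big(-n^{m+1}/(2b^{C_1})\big).$$
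All later events $E_{a'}$ are determined by $f_{>a+T}$, so these bounds multiply:
$$\mathbb P\big(\mathcal G(x')\text{ and }(*)\big)\le\exp\big(-n^{m+2}/(6Tb^{C_1})\big).$$

For $d=1$ this finishes the proof. For $d>1$, let $\mathcal G$ be the event that $\mathcal G(x')$ fails on a set of $x'$ of measure at most $e^{-b^2/6}$. Then $\mathcal G\subset\Omega$ and $\mathbb P(\mathcal G^c)\le e^{-b^2/6}$. If $\mathcal G$ holds and $|\int g\Psi_0|\ge e^{-2b}$, then both $\mathcal G(x')$ and $(*)$ hold on a set of measure at least $e^{-3b}$. Fubini's theorem and Markov's inequality cost a further factor $e^{3b}$, which is absorbed in $C_2$. ∎

## 5 Analysis of learning capacity

### 5.1 Identifying the threshold

**Theorem 3** (main result). *Fix $d,m\ge1$, $\tau>0$, and a kernel that satisfies the Assumption and has $\lambda>0$. Let $p=\max(d+1,m+2)$. Then $v_n$ converges to a positive limit, and there is a constant $C$ such that the following hold as $n\to\infty$.*

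*(a) If $N\le n^p/(\log n)^C$, then for all large $n$,*
$$\mathrm{Risk}(n,N)\ge v_n-e^{-(\log n)^2/2},\qquad\mathrm{Dep}(n,N)\le e^{-(\log n)^2/2}.$$

*(b) If $N\ge n^p(\log n)^C$, then*
$$\mathrm{Risk}(n,N)\to0,\qquad\mathrm{Dep}(n,N)\to1.$$

*Proof.* Lemma 2(b) gives $v_n\to m(\kappa(0)-\kappa_\infty)$. By Jensen's inequality,
$$(2\operatorname{Var}F)^{-\alpha/2}\le\iint|F(x)-F(y)|^{-\alpha}dx\,dy.$$
The right side has bounded expectation by Lemma 1. Thus $1/\operatorname{Var}F$ is bounded in probability, and the limit of $v_n$ is positive.

Let $X_1',\dots,X_N'$ be independent copies of the inputs. Let $\mathsf P_i$ be the law of the pairs $(X_j,Y_j)$ when $Y_j$ is generated from $X_j$ for $j\le i$ and from $X_j'$ for $j>i$. Then $\mathrm{Dep}(n,N)$ is the distance between $\mathsf P_N$ and $\mathsf P_0$.

*Part (a).* We first allow $g$ in Theorem 2 to depend on the data. Let $W$ be a fixed subcollection of the pairs, under any $\mathsf P_i$. Let $\phi_\tau$ be the noise density and put $\phi^*(y)=\sup_{u\in B}\phi_\tau(y-u)$, so that $\int\phi^*\le Cn^m$. On $\Omega$, the conditional density of $W$ given the layers is at most $\prod_j\phi^*(y_j)$.

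For any jointly measurable family $g_w$ with values in $[-1,1]$, integrate Theorem 2 against this envelope. If $N\le n^p/b^{C_2+1}$, we obtain
$$\mathbb P\big(\mathcal G,\ |\operatorname{Cov}(g_W,\psi\circ F)|\ge e^{-b}\big)\le(Cn^m)^N\exp(-n^p/b^{C_2})\le e^{-b}.$$
Since the covariance is at most $1$ in absolute value,
$$\mathbb E|\operatorname{Cov}(g_W,\psi\circ F)|\le3e^{-b}.\tag{5}$$

Given an estimator $\hat F$, clip its coordinates to $[-n,n]$ and call the result $\tilde F$. On $\Omega$,
$$\|\hat F-F\|^2\ge\|\tilde F-F\|^2\ge\operatorname{Var}F-2\sum_j\operatorname{Cov}(\tilde F^{(j)},F^{(j)}).$$
Apply (5) with $g_W=\tilde F^{(j)}/n$ and with $\psi(u)$ equal to $u_j/n$ clipped to $[-1,1]$. Each $F(x)$ is $\mathcal N(0,\kappa(0)I)$, so $\mathbb E[\mathbf 1_{\Omega^c}\operatorname{Var}F]\le Ce^{-n/2}$. Hence the risk is at least $v_n-Cn^2e^{-b}$.

Next, let $\Phi$ be a function of the data with $|\Phi|\le1$, and let $W$ consist of all pairs except the $i$th. Given $F$, that pair is independent of $W$. Therefore
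$$\int\Phi\,d\mathsf P_i-\int\Phi\,d\mathsf P_{i-1}=\int_{\mathbb R^m}\mathbb E\operatorname{Cov}\big(\Phi(W,\cdot,y),\ \phi_\tau(y-F(\cdot))\big)\,dy.$$
A fixed multiple of $\phi_\tau(y-\cdot)$ is an observable. By (5), the region $|y|\le n$ contributes at most $Cn^me^{-b}$. The rest contributes at most $2\mathbb P(|Y_1|>n)\le e^{-n}$. Summing over $i$ gives $\mathrm{Dep}(n,N)\le Cn^{p+m}e^{-b}$, which proves (a).

*Part (b).* Work on $\Omega'=\bigcap_j\Omega_j(b)$. By (1), its complement has probability at most $ne^{-cb^2}$.

For a layer with input dimension $r$, partition $B_b$ into $Cb^r$ cells of small constant diameter. On each cell, take the Taylor polynomial of degree $nb$ at a point of the cell, in coordinates scaled by $r_0/\sqrt r$. Cauchy's estimate bounds its coefficients by $b$. Round them to multiples of $e^{-2nb}$. The result approximates the layer on $B_b$ within $e^{-nb}$, and it belongs to a fixed set of at most $\exp(Cb^r(nb)^{r+1})$ maps into $B_b$.

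The true layers are $b$-Lipschitz on $B_b$, so the composition of the approximations is within $nb^ne^{-nb}\le e^{-n}$ of $F$. Thus $F$ is uniformly within $e^{-n}$ of a member of a deterministic class $\mathcal C$ of maps $[0,1]^d\to B_b$, with
$$\log|\mathcal C|\le b^C(n^{d+1}+n^{m+2}).$$

Define the empirical loss
$$L(G)=\frac1N\sum_i\big(|G(X_i)|^2-2\langle G(X_i),Y_i\rangle\big).$$
Given layers in $\Omega'$, the summands are independent and sub-Gaussian with parameter $Cb^2$, under both $\mathsf P_N$ and $\mathsf P_0$. The expected maximal deviation of $L$ from its conditional mean over $\mathcal C$ is therefore at most
$$Cb^2\sqrt{\log(2|\mathcal C|)/N}\le1/b,$$
provided the constant in (b) is large enough.

Under $\mathsf P_N$, the conditional mean of $L(G)$ is $\|G-F\|^2-\|F\|^2$. So the minimizer of $L$ over $\mathcal C$ has risk at most $2/b+o(1)$, where Cauchy–Schwarz controls the contribution of the complement of $\Omega'$.

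Finally, consider the statistic $U=-\min_{\mathcal C}L-|N^{-1}\sum_iY_i|^2$. Under $\mathsf P_N$, the difference $U-\operatorname{Var}F$ tends to zero in probability. Under $\mathsf P_0$, the conditional mean of $L(G)$ is
$$\|G\|^2-2\Big\langle\int G,\int F\Big\rangle\ge-\Big|\int F\Big|^2,$$
so $\max(U,0)$ tends to zero in probability. Since $1/\operatorname{Var}F$ is bounded in probability, $U$ separates the two laws with error tending to zero. ∎

**Discussion.** The exponent $p$ does not depend on the kernel hyperparameters or on the noise level. They affect only how large $n$ must be, as long as $\lambda>0$. The theorem also shows a limit of two-point analysis. By Lemma 2(b), the covariance of the model settles exponentially fast in depth. A sample of size $N$ nevertheless reveals the function up to depth about $N^{1/p}$.

### 5.2 Comparison with linear predictors

Call an estimator *linear* if $\hat F(x)=\sum_iw_i(x)Y_i$, where the functions $w_i\in L^2$ may depend on the inputs but not on the labels. The GP regression mean is linear for every kernel chosen without looking at the labels, including the covariance kernel of the DGP itself. A standard dimension argument gives the following bound.

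**Proposition 3.** *Every linear estimator has risk at least $v_n-CNe^{-\gamma n}$.*

*Proof.* Let $(h_l)$ be an orthonormal basis for the span of the functions $w_i-\int w_i$. It has at most $N$ elements and is independent of $F$. Orthogonal projection gives
$$\|\hat F-F\|^2\ge\operatorname{Var}F-\sum_{j,l}\langle F^{(j)},h_l\rangle^2.$$
We have $\int h_l=0$ and $\sup_x\int_{[0,1]^d}|x-y|^{-\alpha}dy<\infty$. Lemma 2(b) and Schur's test then give $\mathbb E\langle F^{(j)},h_l\rangle^2\le Ce^{-\gamma n}$. ∎

Thus linear predictors need exponentially many samples on functions that the DGP posterior learns from polynomially many.

## 6 Conclusion

We have shown that $N$ samples support a chaotic DGP of depth $N^{1/\max(d+1,m+2)}$, up to logarithmic factors. A deeper model does not collapse, but its labels look independent of its inputs.

The result concerns functions drawn from the prior, with fixed dimensions, uniform inputs and Gaussian noise. It is asymptotic, and we have not optimized the powers of $\log n$. The upper bound does not provide an efficient algorithm. The critical case $\lambda=0$ and kernels outside our Assumption, such as periodic and Matérn kernels, are not covered.

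## A Mathematical background

### A.1 Analyticity of the layers

Let $f$ be one coordinate of a layer. For a multi-index $\mathbf a$, the exponential moment of the spectral density gives
$$\mathbb E|\partial^{\mathbf a}f(x)|^2=\int\omega^{2\mathbf a}\hat\kappa_r(\omega)\,d\omega\le C^{|\mathbf a|+1}(\mathbf a!)^2.$$
So the Taylor series at $x$ converges almost surely on a complex ball of fixed radius. It represents $f$ at real points, because the power series of $y\mapsto e^{i\langle\omega,y\rangle}$ converges in $L^2(\hat\kappa_r)$ for small $y$.

On a smaller ball, the suprema of $f$ and its first two derivatives are finite. They have Gaussian tails by Fernique's theorem. For small $r_0$, the complex $r_0$-neighborhood of $B_R$ is covered by $CR^r$ real translates of this ball. Stationarity and a union bound give (1).

### A.2 Two quoted theorems

**Harris' theorem** (Hairer and Mattingly 2011, Theorem 1.2). *Let a Markov kernel $\mathsf K$ and a function $V\ge0$ satisfy $\mathsf KV\le\eta V+C$ with $\eta<1$. Suppose that, on each sublevel set of $V$, all transition laws dominate a common nonzero measure. Then there is a unique stationary law $\pi$, and there are $C'<\infty$ and $\eta'<1$ such that*
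$$|\mathsf K^j\phi(x)-\pi(\phi)|\le C'(\eta')^j(1+V(x))\qquad\text{whenever }|\phi|\le1.$$

**Refined Yomdin–Gromov lemma** (Binyamini and Novikov 2019, Theorem 1). *Let $X\subset[0,1]^r$ be a semialgebraic set of dimension $\mu$, defined by polynomial equations and inequalities whose degrees sum to $D$. For each integer $s\ge1$, the set $X$ is covered by the images of at most $\mathrm{poly}_r(D)\,s^\mu$ maps $\phi:(0,1)^\mu\to X$ of class $C^s$ with $|\partial^{\mathbf a}\phi|\le\mathbf a!$ for $|\mathbf a|\le s$.*

### A.3 Conditional variances

**Lemma 5.** *Let $f$ be one coordinate of a layer, and let $D\ge1$ and $q\ge0$. Suppose that a polynomial $h$ of degree at most $D$ satisfies $h(z)=1$, $h(z_1)=\dots=h(z_J)=0$ and $\|h(z+\cdot)\|_1\le e^A$. Condition on the derivatives of $f$ of orders $0,\dots,q$ at each $z_i$ and of orders $1,\dots,q$ at $z$. Then the variance of $f(z)$ is at least*
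$$\exp\Big(-C(q+1)^2\big(A+D\log(2D(q+1))\big)\Big).$$

*Proof.* By stationarity, take $z=0$. Choose $c\le1$ with $\hat\kappa_r\ge c$ on $[-c,c]^r$. Put $\eta=c/((q+1)^2(D+1))$ and
$$\phi_0(x)=h(x)\prod_{j=1}^r\Big(\frac{\sin\eta x_j}{\eta x_j}\Big)^{D+1},\qquad\phi=1-(1-\phi_0^{q+1})^{q+1}.$$
The $L^2$ and supremum norms of $\phi_0$ are at most $M=Ce^A\eta^{-D-r/2}$. Its Fourier transform is supported in $(q+1)^{-2}[-c,c]^r$.

The function $\phi$ is a polynomial in $\phi_0$ of degree $(q+1)^2$ with no constant term. Hence its Fourier transform is supported in $[-c,c]^r$, and $\|\phi\|_{L^2}\le2^{q+1}M^{(q+1)^2}$. Moreover, $\phi$ vanishes to order $q+1$ at each $z_i$, and $\phi-1$ vanishes to order $q+1$ at $0$.

Let $\mathcal L$ be evaluation at $0$ plus any linear combination of the derivatives on which we condition. Then $\mathcal L\phi=1$. Fourier inversion and Cauchy–Schwarz give
$$1\le C\|\phi\|_{L^2}^2\int|\mathcal L(e^{i\langle\omega,\cdot\rangle})|^2\hat\kappa_r(\omega)\,d\omega=C\|\phi\|_{L^2}^2\,\mathbb E(\mathcal Lf)^2.$$
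The conditional variance is the minimum of $\mathbb E(\mathcal Lf)^2$ over such $\mathcal L$. ∎

In particular, suppose that $z$ is at distance at least $\delta\in(0,1]$ from each of at most $Q$ points $z_i$. Take
$$h(z+x)=\prod_i\Big(1-\frac{\langle x,z_i-z\rangle}{|z_i-z|^2}\Big)$$
and $q=1$. The variance of $f(z)$, given the values and gradients at the $z_i$, is then at least
$$\exp(-CQ\log(2Q/\delta)).\tag{6}$$

## B Hidden representations are diffuse

This section proves Lemma 3. There are too many hypersurfaces of degree $2n$ for a direct union bound, so we first cut them into simpler pieces.

**Lemma 6.** *For $r\in\{d,m\}$, there is a family $\mathcal Z$ of Borel subsets of $\mathbb R^r$ with $\log|\mathcal Z|\le Cb^{2r-2}\Lambda$, each of volume at most $n^Ce^{-\Lambda}$, with the following property. For every nonzero polynomial $h$ of degree at most $2n$, the points of $B$ within $e^{-\Lambda}$ of $\{h=0\}$ are covered by at most $n^Ce^{r\Lambda/b^2}$ members of $\mathcal Z$.*

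*Proof.* Rescale $[-2n,2n]^r$ to the unit cube. Apply the refined Yomdin–Gromov lemma with $s=b^2$ to the zero set in this cube. It gives at most $n^C$ charts. Adding dummy variables if needed, we take their domain to be $(0,1)^{r-1}$, which is a point when $r=1$.

Cut each domain into at most $(2e^{\Lambda/s})^{r-1}$ cubes of side at most $e^{-\Lambda/s}$, and rescale each cube to $[-\frac12,\frac12]^{r-1}$. On each cube, take the Taylor polynomial of degree $s-1$ at the center. Its coefficients are bounded by $1$. Round them to multiples of $e^{-\Lambda}$. The Taylor and rounding errors together are at most $Cs^re^{-\Lambda}\le ne^{-\Lambda}/2$.

Let $\mathcal Z$ consist of the $ne^{-\Lambda}$-neighborhoods of the images of all such rounded polynomial maps, scaled back. There are at most $rs^{r-1}$ coefficients, each with at most $3e^\Lambda$ values. This bounds $|\mathcal Z|$. Each map is $n$-Lipschitz, so each member of $\mathcal Z$ is covered by $Ce^{(r-1)\Lambda}$ balls of radius $Cn^2e^{-\Lambda}$. This bounds the volume. ∎

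*Proof of Lemma 3(a).* By Lemma 6, the mass in question is at most $n^Ce^{d\Lambda/b^2-\Lambda}\le e^{-b^2}$. ∎

*Proof of Lemma 3(b).* Number the layers $1,\dots,t$, and write $x^j$ for the image of $x$ after $j$ of them. Put
$$Q=b^{2m},\qquad\delta=e^{-b^2},\qquad\eta=e^{-\gamma t/10}.$$
Call the times $0,b,2b,\dots,t-b$ *checkpoints*.

*Step 1: most orbits escape from any few given orbits.* Call $x,y$ *linked* if $|x^j-y^j|\le2\delta$ at every checkpoint. For $u\le2\delta$ we have $e^{-\gamma b}u^{-\alpha}+C\le2e^{-\gamma b}u^{-\alpha}$. Applying Lemma 1 from each checkpoint to the next gives
$$\mathbb P(x,y\text{ linked})\le(2e^{-\gamma b})^{t/b-1}|x-y|^{-\alpha}\le e^{-\gamma t/2}|x-y|^{-\alpha}.$$
Let $\mathcal H$ be the event that linked pairs have $\nu^{\otimes2}$-measure at most $e^{-\gamma t/4}$. The energy bound gives $\mathbb P(\mathcal H^c)\le e^{-\gamma t/5}$.

Say that $y$ *escapes* from $x_1,\dots,x_{i-1}$ if, at some checkpoint $j$, we have $|y^j-x_l^j|>\delta$ for all $l<i$. If $y$ does not escape, record at each checkpoint the first $l$ with $|y^j-x_l^j|\le\delta$. For $i\le Q$ there are at most $Q^{t/b}=e^{o(t)}$ possible records. Points with the same record are linked, so on $\mathcal H$ each record has mass at most $e^{-\gamma t/8}$. Hence, on $\mathcal H$ and for every choice of $x_1,\dots,x_{i-1}$, the points that do not escape have mass at most $\eta$.

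*Step 2: most orbits are nondegenerate.* Let $s_{\min}$ denote the smallest singular value. Call $x$ *nondegenerate* if
$$\prod_{j=1}^t\min\{1,s_{\min}(\nabla f_j(x^{j-1}))\}\ge n^{-t}.$$
These Jacobians are independent Gaussian matrices. Each row of the inverse of such a matrix has norm distributed as $1/|\mathcal N(0,\beta^2)|$, so $\mathbb Es_{\min}^{-1/2}<\infty$. A fixed point is therefore degenerate with probability at most $(Cn^{-1/2})^t\le e^{-2t}$. With probability at least $1-e^{-t}$, degenerate points have mass at most $e^{-t}$.

*Step 3: an escaping orbit rarely lands in a small set.* Fix $Z\in\mathcal Z$ and $x_1,\dots,x_Q\in B$. Let $E_i$ be the event that $x_i$ is nondegenerate, escapes from its predecessors, and has $x_i^t\in Z$. We claim that
$$\mathbb P(E_1\cap\dots\cap E_i)\le e^{-\Lambda/2}\,\mathbb P(E_1\cap\dots\cap E_{i-1})+e^{-n}.\tag{7}$$

Fix a checkpoint $j$. Condition on all layers except $f_{j+1}$, and on the values and Jacobians of $f_{j+1}$ at $x_l^j$ for $l<i$. This determines $E_1,\dots,E_{i-1}$, whether $x_i$ escapes at time $j$, and the composition $G$ of layers $j+2,\dots,t$. If $x_i$ escapes at time $j$, then (6) bounds the conditional density of $x_i^{j+1}$ by $e^{CQb^2}=e^{Ct}$.

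On $E_i\cap\Omega$, the point $x_i^{j+1}$ belongs to
$$U=\{y\in B:\ s_{\min}(\nabla G(y))\ge n^{-t},\ G(y)\in Z\}.$$
If the layers of $G$ are regular, the chain rule gives $\|\nabla^2G\|\le n^{3t}$ on $B$. Cut $B$ into at most $n^{Ct}$ convex cells of diameter at most $n^{-4t}/2$. On a cell that meets $U$, the Jacobian stays within $n^{-t}/2$ of its value at a point of $U$. So $G$ is injective on that cell, with $|\det\nabla G|\ge(n^{-t}/2)^m$. It follows that $\operatorname{vol}(U)\le n^{Ct}\operatorname{vol}(Z)$.

When $x_i$ escapes at time $j$ and the layers of $G$ are regular, the conditional probability that $x_i^{j+1}\in U$ is thus at most $\exp(Ct\log n-\Lambda)$. Recall that $\Lambda=tb$. Summing over checkpoints and adding $\mathbb P(\Omega^c)$ proves (7).

*Step 4: union bound.* Since $Q\Lambda=o(n)$, iterating (7) gives $\mathbb P(\bigcap_{i\le Q}E_i)\le2e^{-Q\Lambda/2}$.

Suppose that $\mathcal H$ holds and that the nondegenerate points ending in $Z$ have mass at least $2\eta$. By Step 1, the tuples satisfying all the $E_i$ then have $\nu^{\otimes Q}$-measure at least $\eta^Q$. By Fubini's theorem and Markov's inequality, this happens with probability at most
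$$2\eta^{-Q}e^{-Q\Lambda/2}\le e^{-Q\Lambda/3}.$$
We can sum over all $Z$, because $\log|\mathcal Z|\le CQ\Lambda/b^2$.

Combining the four steps with Lemma 6, we obtain the following with probability at least $1-e^{-b^2}$. The image measure is supported in $B$, and it gives every neighborhood in the definition of diffuseness a mass of at most
$$e^{-t}+2\eta\,n^Ce^{mt/b}\le e^{-b^2}.\qquad∎$$

## C Polynomial approximation on short intervals

*Proof of Lemma 4.* Regard $F_{0,j}$ as a function of its first coordinate, with $x'$ fixed. Let $A_j$ be the Jacobian of $f_j$ at $F_{0,j-1}(x)$. Put $v_0=e_1$, $v_j=A_jv_{j-1}$ and $M_j=|v_j|$.

*Step 1: the linearized orbit.* The matrices $A_j$ are independent with independent $\mathcal N(0,\beta^2)$ entries. The ratios $M_j/M_{j-1}$ are therefore independent copies of $\beta\chi_m$, and $\mathbb E(M_i/M_j)^\alpha\le1$ for $i\le j$.

For $i\ge1$, the direction of $v_i$ is uniform and independent of $A_j\cdots A_{i+1}$. Its inner product with a top right singular vector of that product has absolute value below $\delta$ with probability at most $C\delta$. Hence, outside an event of probability $Cn^2e^{-\alpha b^3}$,
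$$M_i\le e^{b^3}M_j\quad(0\le i\le j\le a),\qquad\|A_j\cdots A_{i+1}\|\le e^{b^3}M_j/M_i\quad(1\le i\le j\le a).\tag{8}$$
Assume (8) and $\Omega$. Together they have probability at least $1-e^{-b^2}$.

*Step 2: a complex disc on which the orbit is nearly linear.* Let $R=e^{-4b^3}/M_a$. For complex $z$ with $|z|\le R$, put $\Delta_j(z)=F_{0,j}(x+z)-F_{0,j}(x)$. We show by induction on $j\le a$ that $\Delta_j$ is holomorphic and
$$|\Delta_j(z)-v_jz|\le M_j|z|/10.\tag{9}$$
The case $j=0$ is immediate. If (9) holds for all $i<j$, then $|\Delta_i|\le2M_i|z|\le2e^{-3b^3}<r_0$. So for $i\le j$ we can write $\Delta_i=A_i\Delta_{i-1}+e_i'$, with remainder $|e_i'|\le n|\Delta_{i-1}|^2$. By (8),
$$|\Delta_j-v_jz|\le\sum_{i=1}^je^{b^3}\frac{M_j}{M_i}\,4nM_{i-1}^2|z|^2\le4n^2e^{3b^3}M_jM_a|z|^2\le M_j|z|/10.$$
This proves (9). Cauchy's estimate then gives $|\Delta_a'(z)-v_a|\le M_a/5$ for $|z|\le R/2$.

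*Step 3: the interval.* Choose a dyadic interval $I\ni x$ with
$$Re^{-S}/8<|I|\le Re^{-S}/4.$$
Since $e^{-b^3}\le M_a\le n^n$, we have $e^{-nb}\le|I|\le1$.

The curve $\Gamma(u)=F_{0,a}(\inf I+u|I|)$ is holomorphic and bounded by $n/2+1$ on $|u|\le e^S$. Its $j$th Taylor coefficient is therefore at most $(n/2+1)e^{-Sj}$. Truncate at degree $\lceil3nb/S\rceil$ and round the coefficients to multiples of $e^{-2nb}$. This gives a polynomial $P$ with
$$|P-\Gamma|\le e^{-nb}\quad\text{and}\quad|P'-\Gamma'|\le e^{-nb}\qquad\text{on }[0,1].$$
In particular, $P$ takes values in $B$. By Step 2,
$$|P(u)-P(u')|\ge\big(\tfrac45M_a|I|-e^{-nb}\big)|u-u'|\ge e^{-2S}|u-u'|,$$
because $M_a|I|\ge e^{-4b^3-S}/8$. Thus $P\in\mathcal P$ and $I$ is tame. ∎
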